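# Branch-and-bound has the optimal smoothed exponent for Lipschitz Nash equilibrium problems with players of equal dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many function evaluations are needed to enclose all ε-Nash equilibria of a box-constrained Lipschitz game of fixed dimension after a small random linear perturbation of its objectives. For $N\ge2$ players with $d$ variables each, the optimal expected number is $\varepsilon^{-(Nd-(d+1)/2)}$, up to at most a logarithmic factor. The only exception is the case of two players with one variable each, where it is $\varepsilon^{-5/4}$. A branch-and-bound method attains these rates. The lower bounds hold for all randomized black-box algorithms, and the same exponents govern deciding approximately whether an equilibrium exists. For players of arbitrary dimensions we determine the exponent to within $1/2$.

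## 1 Introduction

In a Nash equilibrium problem (NEP), each of $N\ge2$ players minimizes an objective $\theta_\nu(x^\nu,x^{-\nu})$ over $x^\nu\in\Omega_\nu$, given the decisions $x^{-\nu}$ of the others. We consider boxes, normalized to $\Omega_\nu=[-\frac12,\frac12]^{n_\nu}$, and put $\Omega=\Omega_1\times\dots\times\Omega_N$ and $n=\sum_\nu n_\nu$. The players are ordered so that $n_1\ge\dots\ge n_N$, with $n_3:=0$ if $N=2$. Neither convexity nor differentiability is assumed.

Kirst, Schwarze and Stein [10] gave the first spatial branch-and-bound method for approximating the whole equilibrium set of such a problem. They identify the incumbent as the main difficulty. In optimization, one good point serves to discard boxes everywhere, whereas a profitable deviation in a game depends on the rivals' decisions. Their method therefore maintains a list of candidate boxes and a second list which supplies deviations. They study convergence, but give no bound on the size of either list. Branching methods for games with integer variables can be found in [6, 12].

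It is natural to ask how much work this approach saves, and whether another one could save more. In the worst case nothing is saved: even for constant objectives, a Lipschitz method must search a grid of order $\varepsilon^{-n}$. For a single player this obstruction is fragile, since a random linear term in the objective reduces the expected work to $O(\varepsilon^{-n/2})$ (see Section 4.2). We determine what happens in games.

Let the objectives be Lipschitz continuous, let each receive an independent random linear term which is small relative to the Lipschitz bound, and put
$$\gamma:=n-\frac{n_1+1}{2}.$$
Our main result (Theorems 5.2 and 6.5) gives the following bounds on the optimal expected number of evaluations. They hold up to factors which depend on $n$ and on the relative size of the perturbation.

| Dimensions | Lower bound, any algorithm | Upper bound, branch-and-bound |
|---|---|---|
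| $n_2\ge3$ and $n_2\in\{n_1,n_3\}$ | $\varepsilon^{-\gamma}$ | $\varepsilon^{-\gamma}$ |
| $n_2=2$ and $n_2\in\{n_1,n_3\}$ | $\varepsilon^{-\gamma}$ | $\varepsilon^{-\gamma}\sqrt{\log(1/\varepsilon)}$ |
| $n_1=1$ and $N\ge3$ | $\varepsilon^{-\gamma}\log(1/\varepsilon)$ | $\varepsilon^{-\gamma}\log(1/\varepsilon)$ |
| $n_1=1$ and $N=2$ | $\varepsilon^{-5/4}$ | $\varepsilon^{-5/4}$ |
| all other cases | $\varepsilon^{-\gamma}$ | $\varepsilon^{-\gamma-1/2}$ |

Table 1: Smoothed evaluation complexity. The first four rows include all games with players of equal dimension.

Thus perturbation removes only about half the variables of one player from the exponent, however many players there are. The exponents also show that the incumbents are the bottleneck. For players of equal dimension $d$, the candidate list has expected length $O(\varepsilon^{-(n-d)})$. This is smaller than the necessary work by a power of $\varepsilon$ whenever $d\ge2$ or $N=2$.

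The bound on the candidates follows from a statement which needs only continuity: the expected volume of the set of ε-Nash equilibria is at most $(2\pi^2\varepsilon)^{(n_1+n_2)/2}$, and this exponent is sharp. It may be read as a substitute, for nonsmooth games, of generic finiteness theorems such as Harsanyi's [9].

Smoothed analysis is due to Spielman and Teng [13]. Perturbed linear objectives were studied in discrete optimization in [3], and random quadratic perturbations for local continuous methods in [5]. The smoothed results for games in [1, 4] concern finding one mixed equilibrium of a finite game, or one fixed point. The closest complexity results are those for certified Lipschitz optimization [2, 8, 14], which express the work through the size of near-optimal sets. We are not aware of earlier smoothed bounds for the equilibrium sets of Lipschitz games.

Section 2 fixes the model, and Section 3 describes the algorithm. Sections 4 and 5 estimate the candidates and the incumbents, respectively. Section 6 contains the lower bounds. Section 7 examines the role of smoothness, and Section 8 lists what remains open.

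We write $\|\cdot\|$ for the maximum norm. Distances, diameters and Lipschitz constants refer to it unless stated otherwise. Lebesgue measure is denoted by vol, indicator functions by $1[\cdot]$, and $t_+=\max\{t,0\}$. The relation $f\lesssim g$ means $f\le Cg$ for all sufficiently small tolerances, with $C$ and the threshold depending only on the dimensions and the Lipschitz bound.

## 2 Preliminaries

This section introduces the perturbed games and the two computational tasks.

### 2.1 Tilted games and ε-Nash equilibria

Let $\mathcal F_L$ be the class of games $\theta=(\theta_1,\dots,\theta_N)$ whose objectives are $L$-Lipschitz on $\Omega$. For a *tilt* $a=(a^1,\dots,a^N)\in A:=[-1,1]^n$ we put
$$\theta^a_\nu(x)=\theta_\nu(x)-\langle a^\nu,x^\nu\rangle,\qquad G_\nu(x,a)=\theta^a_\nu(x)-\min_{y\in\Omega_\nu}\theta^a_\nu(y,x^{-\nu}).$$
The *regret* $G_\nu$ depends on $a$ only through $a^\nu$, and we omit $a$ when it is fixed. For $\theta\in\mathcal F_L$ and $K:=L+n$, the function $\theta^a_\nu$ is $K$-Lipschitz and $G_\nu(\cdot,a)$ is $2K$-Lipschitz.

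The ε-Nash equilibria of the tilted game form the set
$$E_\varepsilon(a)=\{x\in\Omega\mid G_\nu(x,a)\le\varepsilon,\ \nu=1,\dots,N\},$$
and $E(a):=E_0(a)$ is the set of its Nash equilibria. A set $\{x\in\Omega\mid x^{-\nu}=\xi\}$ is called a *ν-row*.

Throughout, $a$ is uniformly distributed on $A$. Tilts of size $\sigma$ reduce to this case upon dividing the objectives and $\varepsilon$ by $\sigma$. A small perturbation therefore corresponds to a large $L$.

### 2.2 The notion of smoothed evaluation complexity

An algorithm knows $a$, $L$ and $\varepsilon$. It learns about $\theta$ through *evaluations*, each of which returns $\theta_1(x),\dots,\theta_N(x)$ at a point of its choice.

**Definition 2.1.** *The* enclosure problem *asks for a set $U$ with $E_\varepsilon(a)\subseteq U\subseteq E_{2\varepsilon}(a)$. The* existence problem *asks for the answer "yes" if $E(a)\ne\emptyset$ and "no" if $E_\varepsilon(a)=\emptyset$, either answer being allowed otherwise.*

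*A randomized algorithm solves one of these problems if it is correct with probability at least $2/3$ for every $\theta\in\mathcal F_L$ and $a\in A$. Its* smoothed cost *is the supremum over $\theta\in\mathcal F_L$ of the expected number of evaluations, the expectation being over $a$ and the algorithm's own randomness.*

An enclosure for the tolerance $\varepsilon/2$ solves the existence problem: answer "yes" exactly if $U\neq\emptyset$.

## 3 A branch-and-bound algorithm

We use the two-list scheme and the discarding principle of [10] with three changes. Boxes are refined level by level, the discarding test has a margin $\varepsilon$, and each player has a separate list of incumbents which is fathomed against the candidates.

### 3.1 Formal description

All lists consist of closed dyadic cubes of the current side length $h$. For a cube $Y$, let $\operatorname{mid}Y$ be its midpoint and $Y^{-\nu}$ its projection onto the $x^{-\nu}$-space.

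**Algorithm 1.**

*Input:* $\theta\in\mathcal F_L$, $a\in A$ and $0<\varepsilon\le1$.

*Initialization:* Put $h:=1$ and $\mathcal N:=\mathcal L_1:=\dots:=\mathcal L_N:=\{\Omega\}$.

While $\mathcal N\ne\emptyset$ and $2Kh>\varepsilon$:

- *Step 1 (branching).* Halve $h$ and replace every listed cube by its $2^n$ children. Evaluate $\theta$ at their midpoints.
- *Step 2 (bounding).* For all $\nu$ and $Y\in\mathcal L_\nu$ compute
$$g_\nu(Y)=\theta^a_\nu(\operatorname{mid}Y)-\min\{\theta^a_\nu(\operatorname{mid}Z)\mid Z\in\mathcal L_\nu,\ Z^{-\nu}=Y^{-\nu}\}.$$
- *Step 3 (discarding).* Whenever $g_\nu(Y)>\varepsilon+Kh$, remove $Y$ from $\mathcal L_\nu$ and from $\mathcal N$.
- *Step 4 (fathoming).* Remove $Y$ from $\mathcal L_\nu$ if no $X\in\mathcal N$ satisfies $X^{-\nu}=Y^{-\nu}$.

*Output:* The union $U$ of the cubes in $\mathcal N$.

### 3.2 Correctness

The work of Algorithm 1 is governed by the *incumbent sets*
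$$I^\varepsilon_\nu(a)=\{z\in\Omega\mid G_\nu(z,a)\le\varepsilon\text{ and the ν-row through }z\text{ meets }E_\varepsilon(a)\}.$$

**Proposition 3.1.** *Algorithm 1 solves the enclosure problem. At the end of each iteration,*
$$|\mathcal N|\le h^{-n}\operatorname{vol}E_{6Kh}(a),\qquad|\mathcal L_\nu|\le h^{-n}\operatorname{vol}I_\nu^{6Kh}(a).\tag{1}$$

*Proof.* We claim that the following hold at the start of each iteration.

1. The cubes in $\mathcal N$ cover $E_\varepsilon(a)$, and $\mathcal N\subseteq\mathcal L_\nu$ for all $\nu$.
2. Each $Y\in\mathcal L_\nu$ satisfies $Y^{-\nu}=X^{-\nu}$ for some $X\in\mathcal N$.
3. For $X\in\mathcal N$, every cube $Y$ of the current level with $Y^{-\nu}=X^{-\nu}$ which contains a zero of $G_\nu$ belongs to $\mathcal L_\nu$.

These properties hold initially and are preserved by Step 1. After Step 1, let $x\in Y\in\mathcal L_\nu$. By properties 2 and 3, a minimal point of $\theta_\nu^a$ on the ν-row through $x$ lies in one of the cubes $Z$ of Step 2. Moreover, each of these cubes meets that row. The minimum in Step 2 thus differs from $\min_y\theta^a_\nu(y,x^{-\nu})$ by at most $Kh/2$, and
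$$|G_\nu(x)-g_\nu(Y)|\le Kh.$$
Hence Step 3 removes $Y$ on account of player $\nu$ only if $G_\nu>\varepsilon$ on $Y$. It follows that all three properties hold again after Step 4.

With $\eta=\varepsilon+2Kh$, the remaining cubes of $\mathcal L_\nu$ satisfy $G_\nu\le\eta$. So the cubes of $\mathcal N$ lie in $E_\eta(a)$, and those of $\mathcal L_\nu$ lie in $I^\eta_\nu(a)$. The loop condition gives $\varepsilon<4Kh$, which proves (1). On termination, either $\mathcal N=\emptyset$ or $\eta\le2\varepsilon$. □

## 4 The size of the candidate list

We first prove an inequality for a single player (Section 4.1) and then apply it to games (Section 4.2).

### 4.1 An inequality for near-optimal points

Let $f$ be continuous on $Q=[-\frac12,\frac12]^d$. For $a\in\mathbb R^d$ put
$$D(y,a)=f(y)-\langle a,y\rangle-\min_{z\in Q}\big(f(z)-\langle a,z\rangle\big),\qquad S_\varepsilon(a)=\{y\in Q\mid D(y,a)\le\varepsilon\}.$$

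**Lemma 4.1.** *The operator $(Tu)(a)=\int_{S_\varepsilon(a)}u(y)\,dy$ maps $L^2(Q)$ to $L^2(\mathbb R^d)$ with norm at most $(2\pi\sqrt\varepsilon)^d$.*

We claim no novelty for this inequality. Up to the constant, it also follows from the integral maximum principle for the heat equation [7], and the case $u=1$ follows from the logarithmic Laplace transform argument of [11]. We give an elementary proof by a Schur test.

*Proof.* Let first $d=1$, and write $D(y,a)=f(y)+g(a)-ay$ with $g(a)=\max_{z\in Q}(az-f(z))$. Replacing $f$ by its convex envelope leaves $g$ unchanged and enlarges $S_\varepsilon(a)$. We may thus assume that $f$ is convex. For almost all $(y,a)$, the derivatives
$$p=\partial_yD=f'(y)-a,\qquad q=\partial_aD=g'(a)-y$$
exist and are nonzero.

If $\varphi:[0,P]\to[0,\varepsilon]$ is convex with $\varphi(0)=0$, then $0\le\varphi'(t)\le\varepsilon/(P-t)$ almost everywhere. Therefore
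$$\int_0^P\sqrt{\varphi'(t)/t}\;dt\le\sqrt\varepsilon\int_0^P\frac{dt}{\sqrt{t(P-t)}}=\pi\sqrt\varepsilon .$$
For almost every $y$, the convex function $D(y,\cdot)$ has bounded sublevel sets and vanishes at $f'(y)$, and $|p|$ is the distance from this zero. Likewise, $D(\cdot,a)$ vanishes at $g'(a)\in Q$, and $|q|$ is the distance from that zero. Applying the last estimate on both sides of each zero gives
$$\int1[D\le\varepsilon]\,|q/p|^{1/2}\,da\le2\pi\sqrt\varepsilon,\qquad\int1[D\le\varepsilon]\,|p/q|^{1/2}\,dy\le2\pi\sqrt\varepsilon .$$
Write $u(y)v(a)=u(y)|q/p|^{1/4}\cdot v(a)|p/q|^{1/4}$ and apply the Cauchy–Schwarz inequality on $\{D\le\varepsilon\}$. This yields $|\langle Tu,v\rangle|\le2\pi\sqrt\varepsilon\,\|u\|_{L^2}\|v\|_{L^2}$.

For $d>1$ write $y=(y_1,y')$ and $a=(a_1,a')$, and put $F(y_1,a')=\min_{y'}(f(y_1,y')-\langle a',y'\rangle)$. Then $D=D'+D_1$ with the nonnegative terms
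$$D'=f(y)-\langle a',y'\rangle-F(y_1,a'),\qquad D_1=F(y_1,a')-a_1y_1-\min_t\big(F(t,a')-a_1t\big).$$
Consequently,
$$|Tu(a)|\le\int1[D_1\le\varepsilon]\,w(y_1,a')\,dy_1,\qquad w(y_1,a'):=\int1[D'\le\varepsilon]\,|u(y_1,y')|\,dy'.$$
Induction, applied to $f(y_1,\cdot)$ for each $y_1$, gives $\|w\|_{L^2}\le(2\pi\sqrt\varepsilon)^{d-1}\|u\|_{L^2}$. The case $d=1$, applied to $F(\cdot,a')$ for each $a'$, gives $\|Tu\|_{L^2}\le2\pi\sqrt\varepsilon\,\|w\|_{L^2}$. □

### 4.2 The volume of the set of ε-Nash equilibria

Let $P^\varepsilon_\nu(x)$ be the probability that $G_\nu(x,a)\le\varepsilon$. On each ν-row it equals $2^{-n_\nu}T^*v$, where $v$ is the indicator function of $[-1,1]^{n_\nu}$. Lemma 4.1 and integration over the rows give, for every $\varepsilon>0$,
$$\|P^\varepsilon_\nu\|_{L^2(\Omega)}\le(2\pi^2\varepsilon)^{n_\nu/2}.\tag{2}$$

**Theorem 4.2.** *For arbitrary continuous objectives and every $\varepsilon>0$,*
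$$\mathbb E\operatorname{vol}E_\varepsilon(a)\le(2\pi^2\varepsilon)^{(n_1+n_2)/2}.$$
*For $\theta\in\mathcal F_L$, the final list of Algorithm 1 satisfies $\mathbb E|\mathcal N|\lesssim\varepsilon^{-(n-(n_1+n_2)/2)}$.*

*Proof.* By independence, the expected volume equals $\int_\Omega\prod_\nu P^\varepsilon_\nu\le\int_\Omega P^\varepsilon_1P^\varepsilon_2$. Now use the Cauchy–Schwarz inequality and (2). The second assertion follows from (1). □

The proof ignores all but two players. Example 6.3 will show that the exponent is nevertheless sharp for all dimensions.

For a single player we have $I_1^\varepsilon=E_\varepsilon$, so (1) and (2) give the smoothed cost $O(\varepsilon^{-n/2})$ mentioned in the introduction.

## 5 The size of the incumbent lists

The rows which meet $E_\varepsilon(a)$ depend on $a$, and they may be exactly those in which a player has unusually many near-optimal responses. To control this dependence we need further estimates for one player (Section 5.1). They lead to the upper bounds in Section 5.2.

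### 5.1 Diameters and conditional volumes

In the setting of Section 4.1, put
$$W(y)=\int_{[-1,1]^d}1[y\in S_\varepsilon(a)]\operatorname{vol}S_\varepsilon(a)\,da .$$

**Lemma 5.1.** *Uniformly in $f$, the following estimates hold.*

(a) $\int_{[-1,1]^d}(\operatorname{diam}S_\varepsilon(a))^2\,da\lesssim\varepsilon$.

(b) $\|W\|_{L^2(Q)}\lesssim\varepsilon^d$.

(c) $\sup W\lesssim\varepsilon^{(d+1)/2}$ *for $d\ge2$, and* $\sup W\lesssim\varepsilon\log(1/\varepsilon)$ *for $d=1$.*

*Proof.* (a) We use the notation of the proof of Lemma 4.1. The projection of $S_\varepsilon(a)$ onto the first axis lies in $\{y_1\mid D_1\le\varepsilon\}$. This set lies in the corresponding set for the convex envelope of $F(\cdot,a')$, which is an interval. By Lemma 4.1 with $d=1$ and $u=1$, the squared length of this interval has integral at most $4\pi^2\varepsilon$ with respect to $a_1$. Integrate over $a'$, and sum the analogous bounds for all axes.

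(b) This follows from $0\le W\le T^*T1$.

(c) Fix $y$. For $r=2^{-j}>\varepsilon$, $j\ge0$, let $Z_r=\{z\in Q\mid r/2<\|z-y\|\le r\}$. Let $A_r$ be the set of $a\in[-1,1]^d$ for which $S_\varepsilon(a)$ contains $y$ and meets $Z_r$.

For $a\in A_r$ there are $z\in S_\varepsilon(a)$, an index $i$ and a sign $s$ with $s(z_i-y_i)>r/2$. For $t\ge4\varepsilon/r$ we obtain
$$D(y,a+tse_i)\ge D(y,a+tse_i)-D(z,a+tse_i)=D(y,a)-D(z,a)+ts(z_i-y_i)>\varepsilon .$$
So the points of $A_r$ belonging to a given pair $(i,s)$ meet each line parallel to $e_i$ in a set of diameter at most $4\varepsilon/r$. Hence $\operatorname{vol}A_r\lesssim\varepsilon/r$.

The sets $Z_r$ cover all points at distance more than $\varepsilon$ from $y$. Lemma 4.1 thus gives
$$W(y)\le(4\varepsilon)^d+\sum_r\langle T1_{Z_r},1_{A_r}\rangle\lesssim\varepsilon^d+\sum_r\varepsilon^{d/2}r^{d/2}(\varepsilon/r)^{1/2}=\varepsilon^d+\varepsilon^{(d+1)/2}\sum_rr^{(d-1)/2}.$$
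The last sum is bounded for $d\ge2$ and of order $\log(1/\varepsilon)$ for $d=1$. □

### 5.2 Proof of the upper bounds

**Theorem 5.2.** *For every $L>0$, the smoothed cost of Algorithm 1 is at most a constant multiple of the upper bound in Table 1.*

*Proof.* Fix a player $\nu$, and put $d=n_\nu$ and $V_\nu(\varepsilon)=\mathbb E\operatorname{vol}I^\varepsilon_\nu(a)$. Let $S_\varepsilon(\xi,a^\nu)$ be the set of ε-optimal responses of player $\nu$ to $x^{-\nu}=\xi$. We derive three estimates for $V_\nu$.

*Sorting the rows by diameter.* Let $\mu\ne\nu$. Put $r_i=2^i\sqrt\varepsilon$ for $i=0,1,\dots$, up to the first index with $r_i\ge1$. Let $B_i(\xi)$ be the set of $a^\nu\in[-1,1]^d$ for which $i$ is the least index with $\operatorname{diam}S_\varepsilon(\xi,a^\nu)\le r_i$. Put $b_i=(\int\operatorname{vol}B_i(\xi)\,d\xi)^{1/2}$. Lemma 5.1(a) and $r_0^2=\varepsilon$ give
$$\sum_ir_i^2b_i^2\lesssim\varepsilon .$$

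Suppose that $z=(y,\xi)\in I_\nu^\varepsilon(a)$ and $a^\nu\in B_i(\xi)$. The row of $z$ contains some $x\in E_\varepsilon(a)$, and both $y$ and $x^\nu$ lie in $S_\varepsilon(\xi,a^\nu)$. Thus $\|z-x\|\le r_i$, and $G_\mu(z,a)\le\varepsilon+2Kr_i\le3Kr_i$. Since $a^\mu$ and $a^\nu$ are independent,
$$V_\nu(\varepsilon)\le\sum_i\int\int_{B_i(\xi)}\int_{S_\varepsilon(\xi,a^\nu)}P_\mu^{3Kr_i}(y,\xi)\,dy\,da^\nu\,d\xi .$$
We apply Lemma 4.1 for fixed $\xi$, then the Cauchy–Schwarz inequality in $\xi$, and then (2). This gives
$$V_\nu(\varepsilon)\lesssim\varepsilon^{d/2}\sum_ib_i\,\|P_\mu^{3Kr_i}\|_{L^2(\Omega)}\lesssim\varepsilon^{d/2}\sum_ib_ir_i^{n_\mu/2}\lesssim\varepsilon^{(d+1)/2}\Big(\sum_ir_i^{n_\mu-2}\Big)^{1/2}.$$
Evaluating the sum, we arrive at
$$V_\nu(\varepsilon)\lesssim\begin{cases}\varepsilon^{d/2+1/4},&n_\mu=1,\\ \varepsilon^{(d+1)/2}\sqrt{\log(1/\varepsilon)},&n_\mu=2,\\ \varepsilon^{(d+1)/2},&n_\mu\ge3.\end{cases}\tag{3}$$

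*Weighting the rows by their equilibria.* Put $\eta=3K\varepsilon$. A ν-row which meets $E_\varepsilon(a)$ meets $E_\eta(a)$ in a set of $d$-dimensional volume at least $\varepsilon^d$. Hence
$$\operatorname{vol}I^\varepsilon_\nu(a)\le\varepsilon^{-d}\int_{E_\eta(a)}\operatorname{vol}S_\eta(x^{-\nu},a^\nu)\,dx .$$
Taking expectations yields
$$V_\nu(\varepsilon)\le\varepsilon^{-d}\int_\Omega W(x)\prod_{\mu\ne\nu}P_\mu^\eta(x)\,dx,$$
where on each row $W$ is the function from Section 5.1 for the tolerance $\eta$. If $\nu,\mu,\mu'$ are distinct, Lemma 5.1(c) and (2) give
$$V_\nu(\varepsilon)\lesssim\varepsilon^{(n_\mu+n_{\mu'}+1-d)/2},\quad\text{with an additional factor }\log(1/\varepsilon)\text{ if }d=1.\tag{4}$$
For any $\mu\ne\nu$, Lemma 5.1(b) and (2) give
$$V_\nu(\varepsilon)\lesssim\varepsilon^{n_\mu/2}.\tag{5}$$

*The cases of Table 1.* Consider the first two rows. For $\nu=1$ use (3) with $\mu=2$. For $\nu=2$ and $n_2=n_1$ use (3) with $\mu=1$. In all remaining cases, player $\nu$ has two rivals of dimensions $n_1$ and $n_2$, and (4) gives the exponent $(n_1+1)/2+(n_2-n_\nu)/2$. The logarithm in (4) occurs only for $n_\nu=1<n_2$, and is then absorbed by the surplus in the exponent.

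In the third row use (4), and in the fourth use (3). In the last row use (3) for $\nu=1$, and (5) with $\mu=1$ for $\nu\ge2$.

In each case $h^{-n}V_\nu(6Kh)$ is bounded by a constant times the table entry evaluated at $h$. By (1), this also bounds the expected number of evaluations in the next iteration, up to a constant. The boundedly many coarse levels cost $O(1)$. Since $\gamma\ge1$, the sum over the levels $h=2^{-j}>\varepsilon/(4K)$ is of the order of its last term. □

## 6 Lower bounds

Section 6.1 turns large incumbent sets into lower bounds for all algorithms, and Section 6.2 constructs the required games. All of these games lie in $\mathcal F_{L_1}$ for some $L_1$ depending only on $n$. We put $\kappa=L_1+n$ and assume
$$L\ge L_0:=L_1+20\kappa .$$

### 6.1 Hidden deviations

The first lemma adapts the bump argument of Lipschitz optimization, in the integrated form used in [14]. Let $R_\varepsilon(a)$ be the set of $z\in\Omega$ with $G_1(z,a)\le\varepsilon$ whose 1-row contains some $x\in E(a)$ with $\|x-z\|\ge\varepsilon$.

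**Lemma 6.1.** *Let $\theta\in\mathcal F_{L_1}$ and $a\in A$. On this input, every algorithm for the enclosure problem makes at least $\frac13(2\varepsilon)^{-n}\operatorname{vol}R_\varepsilon(a)$ evaluations in expectation.*

*Proof.* Take $z\in R_\varepsilon(a)$ and a corresponding $x$. Subtracting $4(\varepsilon-\|\cdot-z\|)_+$ from $\theta_1$ gives a game in $\mathcal F_L$ in which player 1 has regret at least $3\varepsilon$ at $x$. The event $x\in U$ thus has probability at least $2/3$ for the original game and at most $1/3$ for the modified one.

The two runs agree until a point within distance $\varepsilon$ of $z$ is evaluated. So this happens with probability at least $1/3$. Integrate over $z$, and note that one evaluation serves a set of points $z$ of volume at most $(2\varepsilon)^n$. □

For the existence problem we hide deviations in all rows at once. An algorithm must then find one in each row that might contain an equilibrium.

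**Lemma 6.2.** *Let $1/(2\varepsilon)$ be an integer, $\theta\in\mathcal F_{L_1}$, $Z\subseteq\Omega$ and $\beta>0$. Let $B\subseteq A$ be measurable, and suppose that for every $a\in B$:*

(i) *$G_2(\cdot,a)>13\kappa\varepsilon$ on $Z$;*

(ii) *every 1-row meets $\{z\in Z\mid G_1(z,a)\le\varepsilon\}$ in a set of $n_1$-dimensional volume at least $\beta$;*

(iii) *at least $J$ of the 1-rows with $x^{-1}\in\varepsilon\mathbb Z^{n-n_1}$ meet $E(a)$.*

*Then every algorithm for the existence problem has smoothed cost $\gtrsim\operatorname{vol}(B)\,J\beta\,\varepsilon^{-n_1}/\log(1/\varepsilon)$.*

*Proof.* Call a 1-row with $x^{-1}\in\varepsilon\mathbb Z^{n-n_1}$ a *grid row*. Call a point of $\varepsilon\mathbb Z^n\cap\Omega$ a *site* if it lies within distance $\varepsilon/2$ of $Z$. Mark the sites independently, and independently of $a$, with probability
$$p=\min\{1,\ C\varepsilon^{n_1}\log(1/\varepsilon)/\beta\}.$$
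With $M=20\kappa$, define a random game in $\mathcal F_L$ by
$$\tilde\theta_1(x)=\theta_1(x)-M\sum_{z\text{ marked}}(\varepsilon/3-\|x-z\|)_+,\qquad\tilde\theta_\mu(x)=\theta_\mu(x)+M\operatorname{dist}(x^\mu,\varepsilon\mathbb Z^{n_\mu}),\quad\mu\ge2 .$$
The balls of radius $\varepsilon/3$ around the sites are disjoint. Below, $G_\nu$ still refers to $\theta$.

Fix $a\in B$. By (ii) and rounding, every grid row contains at least $\beta\varepsilon^{-n_1}$ sites with $G_1\le2\kappa\varepsilon$. There are at most $(2/\varepsilon)^n$ grid rows. For a suitable $C=C(n)$, with probability at least $3/4$ every grid row contains such a site which is marked. Consider a marking with this property.

*The modified game has no ε-Nash equilibrium.* Assume that $x$ is one. By moving to a nearest grid point, player $\mu\ge2$ gains at least $(M-\kappa)\operatorname{dist}(x^\mu,\varepsilon\mathbb Z^{n_\mu})$. So $x$ lies within distance $\varepsilon/12$ of a grid row. Let $z$ be a marked site of that row with $G_1(z)\le2\kappa\varepsilon$.

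At $(z^1,x^{-1})$ we have $G_1\le3\kappa\varepsilon$, and the objective of player 1 has been lowered by at least $M\varepsilon/4=5\kappa\varepsilon$. Player 1 could therefore gain $2\kappa\varepsilon>\varepsilon$, unless $x$ itself lies in the ball of a marked site. In that case $x$ is within distance $\varepsilon$ of $Z$, and (i) gives $G_2(x)>11\kappa\varepsilon$. The term added to $\theta_2$ takes values in $[0,10\kappa\varepsilon]$, so player 2 can gain more than $\varepsilon$. This is a contradiction.

*Deleting the marks in one row from (iii) creates an exact equilibrium.* Let $x\in E(a)$ lie in that row. After the deletion, $\tilde\theta_1=\theta_1$ on the row. The terms added for the other players are nonnegative and vanish at $x$. Hence $x$ is again an equilibrium.

As in Lemma 6.1, for each of these $J$ rows the algorithm must, with probability at least $1/3$, evaluate in the ball of one of the row's marked sites. Averaged over the markings, it visits at least $J/4$ marked sites in expectation.

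Each evaluation visits at most one site. Given the history, a site visited for the first time is marked with probability $p$. The expected number of evaluations is therefore at least $J/(4p)$ for each $a\in B$. Average over $a$ and choose a marking for which the result is largest. □

### 6.2 Hard instances

In the first example, the equilibria sit at the apex of a cone while the near-optimal responses extend along one of its rays.

**Example 6.3.** Put $k=n_2$. Write $x^1=(y,w)$ and $a^1=(a',a'')$ with $y,a'\in\mathbb R^k$, and pad $x^2,\dots,x^N$ with zeros to vectors in $\mathbb R^k$. For $\lambda\in\{0,8\}$ let
$$v=y-\frac1{2N}\sum_{\mu\ge2}x^\mu,\qquad\theta_1=\tfrac12\|v\|_2-\lambda\langle x^2,y\rangle+2\|w\|_2^2,\qquad\theta_\mu=8n\sum_{i=1}^k\operatorname{dist}(2Nv_i,\mathbb Z),\quad\mu\ge2 .$$
Put $b=a'+\lambda x^2$. In every 1-row with $\|b\|_2\le\frac12$ we have
$$G_1=\tfrac12\|v\|_2-\langle b,v\rangle+2\|w-a''/4\|_2^2.\tag{6}$$

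If $v=0$ and $\|x^{-1}\|\le\frac14$, then $G_\mu=0$ for all $\mu\ge2$. Indeed, a feasible change $t$ of one coordinate satisfies $|t|\le\frac34$, so it costs at least $8n|t|/3$ and gains at most $|t|$ from the tilt. Hence each row with $\|b\|_2\le\frac12$ and $\|x^{-1}\|\le\frac14$ contains the equilibrium given by $v=0$ and $w=a''/4$.

For small $c>0$, the points of these rows with $\|v\|\le c\varepsilon$ and $\|w-a''/4\|\le c\sqrt\varepsilon$ lie in $E_\varepsilon(a)$. For $\lambda=0$ and $\|a'\|_2\le\frac12$ they have volume $\gtrsim\varepsilon^{(n_1+n_2)/2}$. The exponent in Theorem 4.2 is therefore sharp.

Now consider any row with $\frac12-\varepsilon\le\|b\|_2\le\frac12$, and in it the *tube* of points with
$$v=t\,\frac b{\|b\|_2}+v^\perp,\quad v^\perp\perp b,\quad\frac1{8N}\le t\le\frac1{6N},\quad\|v^\perp\|_2\le\frac{\sqrt\varepsilon}{2N},\quad\|w-a''/4\|_2\le\frac{\sqrt\varepsilon}{2N}.$$
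Its $n_1$-dimensional volume is $\gtrsim\varepsilon^{(n_1-1)/2}$. On the tube, (6) gives
$$G_1\le t\varepsilon+\frac{\|v^\perp\|_2^2}{4t}+2\|w-a''/4\|_2^2\le\varepsilon .$$
For small $\varepsilon$ the tube lies in $Z:=\{x\in\Omega\mid\frac14\le2N\|v\|_2\le\frac12\}$. On $Z$ we have $\theta_2\ge2n$, and player 2 can reduce $\theta_2$ to zero while losing at most $k$ through the tilt. Thus $G_2\ge1$ on $Z$.

In the second example, player 1 is almost indifferent on an interval of length about $\varepsilon^{1/2}$. Across this interval, the best response of player 2 sweeps an interval of length $\varepsilon^{1/4}$.

**Example 6.4.** Let $N=n=2$ and $\rho=\varepsilon^{1/4}\le\frac14$. Put
$$\delta(x)=\operatorname{dist}(x^1-\rho x^2,\rho^2\mathbb Z),\qquad\theta_1=2(x^1)^2+2\rho^2\delta,\qquad\theta_2=2(x^2)^2+4\delta .$$

We use the following fact. If $\Gamma$ is a translate of $s\mathbb Z$, then $2(t-c)^2+2s\operatorname{dist}(t,\Gamma)$ is minimal at any point of $\Gamma$ nearest to $c$. To see this, put $e=\operatorname{dist}(c,\Gamma)\le s/2$. Only $|t-c|<e$ needs checking, and then
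$$e^2-(t-c)^2\le s(e-|t-c|)\le s\operatorname{dist}(t,\Gamma).$$

With $s=\rho^2$, a point $y_0$ of $\rho x^2+\rho^2\mathbb Z$ nearest to $a^1/4$ is a best response of player 1. Since $\delta=\rho\operatorname{dist}(x^2,x^1/\rho+\rho\mathbb Z)$, the fact also applies to $\theta_2^a-2\delta$ with $s=\rho$. So any point of $x^1/\rho+\rho\mathbb Z$ nearest to $a^2/4$ is a best response of player 2, and $G_2\ge2\delta$.

It follows that $(y_0,x^2)\in E(a)$ whenever $|x^2-a^2/4|\le\rho/2$. Moreover, in every 1-row the points with $\rho^2/16\le|x^1-y_0|\le\rho^2/8$ satisfy
$$G_1\le2\cdot\tfrac18\cdot\tfrac98\,\rho^4+\tfrac14\rho^4\le\varepsilon .$$
They lie in $Z:=\{x\in\Omega\mid\delta(x)\ge\rho^2/16\}$, on which $G_2\ge\sqrt\varepsilon/8$.

**Theorem 6.5.** *Let $L\ge L_0$ and let $\varepsilon$ be sufficiently small.*

(a) *There is a game in $\mathcal F_L$ on which, for every tilt $a\in A$, every algorithm for the enclosure problem needs in expectation at least a constant multiple of the lower bound in Table 1. Unless $N=n=2$, this game does not depend on $\varepsilon$.*

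(b) *Every algorithm for the existence problem has smoothed cost $\gtrsim\varepsilon^{-\gamma}/\log(1/\varepsilon)$. For $N=n=2$ it has smoothed cost $\gtrsim\varepsilon^{-5/4}/\log(1/\varepsilon)$.*

*Proof.* (a) Take Example 6.3 with $\lambda=8$. For every $a$, each $b$ with $\|b\|_2\le\frac12$ arises from some $x^2$ with $\|x^2\|\le\frac14$. The rows with $\|x^{-1}\|\le\frac14$ and $\frac12-\varepsilon\le\|b\|_2\le\frac12$ therefore have measure $\gtrsim\varepsilon$. Their tubes lie in $R_\varepsilon(a)$, so $\operatorname{vol}R_\varepsilon(a)\gtrsim\varepsilon^{(n_1+1)/2}$.

If $n_1=1$, use instead the rows with $\|x^{-1}\|\le\frac14$ and $s:=\frac12-b\in[4\varepsilon,\frac14]$. By (6), their points with $\varepsilon\le v\le\varepsilon/s$ lie in $R_\varepsilon(a)$. Hence
$$\operatorname{vol}R_\varepsilon(a)\gtrsim\int_{4\varepsilon}^{1/4}(\varepsilon/s-\varepsilon)\,ds\gtrsim\varepsilon\log(1/\varepsilon).$$
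For $N=n=2$, Example 6.4 gives $\operatorname{vol}R_\varepsilon(a)\ge\rho^3/8=\varepsilon^{3/4}/8$. In all cases Lemma 6.1 yields the assertion.

(b) An algorithm for the tolerance $\varepsilon$ also solves the existence problem for larger tolerances. After increasing $\varepsilon$ by a factor of at most two, we may assume that $1/(2\varepsilon)$ is an integer.

Apply Lemma 6.2 to Example 6.3 with $\lambda=0$ and $B=\{a\in A\mid\frac12-\varepsilon\le\|a'\|_2\le\frac12\}$. Here $\operatorname{vol}B\gtrsim\varepsilon$, $J\gtrsim\varepsilon^{-(n-n_1)}$ and $\beta\gtrsim\varepsilon^{(n_1-1)/2}$, which gives the first bound. For the second, apply the lemma to Example 6.4 with $B=A$, $J\gtrsim\varepsilon^{-3/4}$ and $\beta=\sqrt\varepsilon/8$. □

## 7 The role of smoothness

One might suspect that linear perturbations are simply too weak. However, no small smooth perturbation brings the exponent below $\gamma-\frac12$.

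**Proposition 7.1.** *For sufficiently large $L$ there is a game $\theta\in\mathcal F_L$ with the following property. Let $\psi_1,\dots,\psi_N\in C^2(\Omega)$ satisfy $\|\nabla\psi_\nu\|_1\le\frac1{16}$ and $\|\nabla^2\psi_\nu\|_2\le1$. Then every algorithm for the enclosure problem needs $\gtrsim\varepsilon^{-\gamma+1/2}$ expected evaluations on $\theta+\psi$ with $a=0$.*

*Proof.* Pad the rivals' vectors with zeros to $\mathbb R^{n_1}$, and put $e=(\frac38,0,\dots,0)$. Let
$$v=x^1-\frac1{2N}\sum_{\mu\ge2}x^\mu,\qquad\theta_1=\min\{\|v\|_1,\ x^2_1+\|x^1-e\|_2^2\},\qquad\theta_\mu=2N\|v\|_1,\quad\mu\ge2.$$
In the perturbed game, all players $\mu\ge2$ respond optimally wherever $v=0$.

On a 1-row, the first branch of $\theta_1+\psi_1$ attains its minimum $m_1$ at $v=0$. The second attains its minimum $m_2$ at an interior point $y^*$ with $\|y^*-e\|_2\le\frac1{16}$. The difference $m_2-m_1$ is 2-Lipschitz in $x^{-1}$ and differs from $x_1^2$ by at most $\frac1{16}$. So the rows with $0\le m_2-m_1\le\varepsilon/2$ have measure $\gtrsim\varepsilon$.

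In these rows $v=0$ is an equilibrium. By Taylor's theorem, the points with $\|x^1-y^*\|_2^2\le\varepsilon/3$ lie in $R_\varepsilon(0)$. Thus $\operatorname{vol}R_\varepsilon(0)\gtrsim\varepsilon^{1+n_1/2}$, and Lemma 6.1 applies. □

Smoothness of the objectives themselves has a very different effect: the number of players disappears from the exponent.

**Proposition 7.2.** *Replace $\mathcal F_L$ by the class of games with $\|\nabla\theta_\nu(x)-\nabla\theta_\nu(z)\|_1\le L\|x-z\|$ for all $\nu$, and let evaluations also return gradients. Then the enclosure problem can be solved at smoothed cost $\lesssim\varepsilon^{-n_1/2}$. This order is optimal if $n_1=n_2$ and $L$ is sufficiently large.*

*Proof.* Refine dyadically until $Lh^2\le\varepsilon$, so that $\varepsilon<4Lh^2$ on all levels. Let a cube $X$ contain some $x\in E_\varepsilon(a)$. Let $i$ be a coordinate of player $\nu$ in which $X$ does not touch the boundary of $\Omega$. Comparing $x$ with $x\pm he_i$ gives $h|\partial_i\theta_\nu^a(x)|\le\varepsilon+Lh^2/2$, and hence
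$$|\partial_i\theta_\nu(\operatorname{mid}X)-a_i|\le5Lh .$$
Discard every cube which violates one of these conditions. For a fixed cube the conditions are independent, and each has probability at most $5Lh$. So at most $(2+5L)^n$ cubes per level survive in expectation.

On the last level, for each surviving $X$ and each $\nu$, evaluate at the midpoints of the $h^{-n_\nu}$ cubes $Y$ with $Y^{-\nu}=X^{-\nu}$. The affine Taylor models approximate $\theta^a_\nu$ there to within $\varepsilon/8$, and thus $G_\nu$ on $X$ to within $\varepsilon/4$. The points of the surviving cubes whose approximate regrets are all at most $3\varepsilon/2$ form an enclosure.

For the lower bound take $\theta_1=\theta_2=4\langle x^1,x^2\rangle$, and $\theta_\mu=0$ for $\mu\ge3$. For every $a$ there is an equilibrium with $x^1=a^2/4$ and $x^2=a^1/4$, and $G_1$ vanishes on its whole 1-row. This row has room for $\gtrsim\varepsilon^{-n_1/2}$ disjointly supported bumps $3\varepsilon(1-\|\cdot-z\|_2^2/\varepsilon)_+^2$ which vanish at the equilibrium. Their gradients have Lipschitz constants depending only on $n$. As in Lemma 6.1, each support must be visited with probability at least $1/3$. □

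## 8 Conclusions

For box-constrained Lipschitz games with players of equal dimension, we have determined the smoothed exponent of enclosing all ε-Nash equilibria under small linear tilts. A variant of the method of [10] attains it. Deciding existence has the same exponent, so computing the whole set costs at most a polylogarithmic factor more.

Several points are not settled. In the last row of Table 1 the exponents differ by $1/2$, and in the second row a factor $\sqrt{\log(1/\varepsilon)}$ remains. The constants grow at least exponentially with $n$, and we have not optimized their dependence on the size of the perturbation. The lower bounds concern black-box access and do not apply to methods which exploit formulas for the objectives. Finally, we do not know the exponents for Hölder continuous gradients or for coupled constraints.
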